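\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\alg}{\texttt{ScaleConsensus}}

\title{Agreement without Averaging: Accelerated Distributed Optimization with Unknown, Time-Varying Consensus Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

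\begin{document}
\maketitle

\begin{abstract}
In this article, we ask whether the agree step in the \emph{optimize then agree} framework of Khatana, Saraswat, Patel and Salapaka has to compute an average. We let it return a convex combination of the agents' vectors whose weights are within a factor $1\pm\eta$ of uniform. The weights are unknown, and an adversary chooses them anew at every call. Known accelerated guarantees require such an error to be polynomially small. We show that acceleration is possible at a constant $\eta$. For smooth convex sums and $\eta\le 1/50$, the proposed \alg{} algorithm has error $O(LR^2/T^{2-37\eta}+\eta H)$ after $T$ iterations, where $L$ is the smoothness constant, $R$ is the initial distance and $H$ measures the heterogeneity of the local costs. An iteration uses one local gradient and $O(\log T)$ parallel agree calls, and all agents hold identical iterates. For methods whose messages are linear in the gradients, we prove that the term $\eta H$ is necessary and that the exponent is at most $2-\eta/4$. Thus the optimal exponent is $2-\Theta(\eta)$, and Nesterov's rate survives exactly when $\eta=O(1/\log T)$. For strongly convex sums the dependence on the condition number is $\kappa^{1/2+\Theta(\eta)}$, and any accuracy $\epsilon$ is reached if just $O(\log(1/\epsilon))$ of the agree steps are true averages.
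\end{abstract}

\section{Introduction}

In this article, $n$ agents cooperate to solve
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in\R^p}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the convex cost $f_i$ is private to agent $i$. The \emph{optimize then agree} framework of \cite{khatana} alternates a local optimization step with an operator $\mathcal C$ that brings the agents to a common vector. The definition of $\mathcal C$ asks only that its outputs be equal. The analysis of the \texttt{GradConsensus} algorithm in \cite{khatana} uses more: the outputs must approximate the average of the inputs, with errors that are summable over the iterations.

The error of a consensus protocol has a particular form. The protocol returns the exact average of a \emph{reweighted} population,
\begin{equation}\label{eq:C}
\mathcal C(m^1,\dots,m^n)=\frac1n\sum_{i=1}^n w_i\,m^i ,
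\end{equation}
with weights $w_i$ that no agent knows. Two examples follow.
\begin{itemize}
\item[i)] \emph{Terminated ratio consensus.} The $\varepsilon$-\texttt{Consensus} protocol of \cite{khatana} runs push-sum \cite{kempe} with a primitive column-stochastic matrix $\mathbf P$. After $N$ steps agent $j$ holds $\sum_i[\mathbf P^N]_{ji}m^i/\sum_i[\mathbf P^N]_{ji}$. If the agents then adopt the lexicographically largest of these vectors, by a maximum protocol, the result has the form \eqref{eq:C}. A fixed $N$, depending only on $\mathbf P$ and $\eta>0$, ensures $|w_i-1|\le\eta$.
\item[ii)] \emph{Unreliable links.} When messages are lost, push-sum still reaches agreement, but on a random convex combination of the inputs \cite[Theorems 3 and 4]{gerencser}. Analog aggregation over a fading channel also reweights the agents \cite{paul}. In these cases a longer call does not make the weights uniform.
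\end{itemize}
This suggests a question. \emph{How fast can \eqref{eq:prob} be solved if the agree step only guarantees $|w_i-1|\le\eta$ for a fixed $\eta$, with weights that change arbitrarily between calls?}

Distributed methods usually remove the distortion. Gradient tracking \cite{nedic} and its accelerated versions \cite{ye} rely on a conserved sum of the agents' states. The method of \cite{liang} does not need conservation, but it uses agent indices and $n$ additional coordinates per message. Here we keep the distortion and optimize through it.

The theory of inexact gradients does not give acceleration in this setting. For an oracle of accuracy $\delta$, the bounds of \cite{dgn,dgn2} have the form $O(LR^2/T^{q}+T^{q-1}\delta)$ with $1\le q\le2$, and the growth of the second term is unavoidable in that model. The analysis of \cite{daspremont} has no such growth, but it measures the error over the whole feasible set, where it can be of order $\eta LR^2$. The accelerated guarantees under adversarial relative errors \cite{kornilov,gaucher} require the relative error to be polynomially small in the condition number $\kappa=L/\sigma$. Moreover, reweighting is not a small relative error. For $f_{1,2}(x)=\frac12(\sqrt\sigma x_1\pm\sqrt L x_2)^2$ and $w_{1,2}=1\pm\eta$, the gradient error at $x=(1,0)$ is $\eta\sqrt\kappa\,\|\nabla f(x)\|$. The results of \cite{paul,gupta} concern random errors, and do not cover adversarial weights.

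The closest result in the negative direction is due to Vasin and Gasnikov \cite{vasin}. They show by potential theory that relative errors of order $1/\log\kappa$ already degrade the accelerated rate. To our knowledge, no earlier result gives a rate $T^{-q}$ with $q>1$, and an error floor proportional to the heterogeneity, at any fixed $\eta>0$ in \eqref{eq:C}.

This article makes the following contributions.
\begin{enumerate}
\item We introduce the \alg{} algorithm. The agents submit the changes of their gradients on $O(\log T)$ time scales, and the results are recombined so that reweighting errors do not accumulate. The agents need neither identifiers nor the value of $n$.
\item We analyze the algorithm for $\eta\le1/50$ in two settings.
\begin{enumerate}
\item For convex $f$, the error is $O(LR^2/T^{2-b}+\eta H)$, where $b=\log_4(1+50\eta)\le37\eta$ (Theorem~\ref{thm:convex}).
\item For strongly convex $f$, the error halves every $O(\kappa^{1/2+13\eta})$ iterations, up to the level $O(\eta H)$. One true average per halving gives exact convergence (Theorem~\ref{thm:strong}).
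\end{enumerate}
\item For methods with linear messages, we show that the floor $\eta H$ and a loss of order $\eta$ in both exponents are necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
The constants multiplying $\eta$ in the upper and lower bounds differ, and we do not determine the rate for $\eta>1/50$.

Several ingredients are borrowed. The outer iteration is the similar triangles form of Nesterov's method, with its estimate sequence \cite{tseng,gasnikov}. The running means are the polynomial-decay averages of \cite{shamir}. The splitting into scales follows the Laplacian pyramid \cite{burt}, and Lemma~\ref{lem:dom} is modeled on kernel estimates for wavelet multipliers \cite{meyer}. Mixing several momenta for stability appears in \cite{lucas}, and power-law filters as a source of robustness go back to Bode \cite{bode}. The offsets are control variates as in \cite{scaffold}. The new ingredient is a factorization of the momentum into sender and receiver filters, whose product keeps the signs needed by the estimate sequence under every admissible reweighting.

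Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} gives the lower bounds, using two lemmas from the Appendix. Section~\ref{sec:concl} concludes.

\subsection{Definitions and Notations}

\begin{definition}[Distorted Agreement]
A call of $\mathcal C$ is $\eta$-distorted if it returns \eqref{eq:C} to every agent, where $|w_i-1|\le\eta$ and $\sum_iw_i=n$. The weights of each call may depend on the costs, the inputs and the whole history. An \emph{agree round} is a finite set of calls made in parallel.
\end{definition}

\begin{assumption}\label{ass:convex}
Each $f_i:\R^p\to\R$ is convex, differentiable and bounded below. The gradient of $f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $x^*$.
\end{assumption}

We write
\[
D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle,\qquad D=\tfrac1n\textstyle\sum_iD_i .
\]
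Then $D_i\ge0$ and $D(x,y)\le\frac L2\|x-y\|^2$.

\begin{definition}[Offsets and Heterogeneity]
Vectors $c=(c^1,\dots,c^n)$ are \emph{offsets} if each $f_i-\langle c^i,\cdot\rangle$ is bounded below. We put $\bar c=\frac1n\sum_ic^i$ and
\[
h_i(x)=f_i(x)-\langle c^i,x\rangle-\inf_u\big(f_i(u)-\langle c^i,u\rangle\big)\ge0,\qquad H(c)=\tfrac1n\textstyle\sum_ih_i(x^*).
\]
The \emph{heterogeneity} is $H=H(0)=f^*-\frac1n\sum_i\inf f_i$. It vanishes when the costs have a common minimizer.
\end{definition}

In Sections~\ref{sec:alg} and~\ref{sec:conv}, bold letters denote lower triangular matrices indexed by the times $t,s\ge0$. They act on sequences of scalars or vectors, and all products involve finite sums. Inequalities and absolute values of matrices are entrywise. We write $\mathbf A\preceq\mathbf B$ if $\mathbf A(t,s)\le\mathbf B(t,s)$ whenever $t\ge s+2$.

\section{The Optimize then Agree Framework with Distorted Weights}\label{sec:alg}

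Fix $0\le\eta\le1/50$ and an integer horizon $T\ge4$. Define
\[
r=\frac{1+50\eta}4\in\Big[\frac14,\frac12\Big],\qquad b=\log_4(4r),\qquad J=\lfloor\log_4T\rfloor,\qquad \nu_j=4^{j+1}.
\]
Note that $4^J\le T<\nu_J$. Let $\tau_t=\min\{t,T\}$. Times $t>T$ occur only in the analysis.

\subsection{Multiscale Agree Protocol}

For $0\le j\le J$, the running mean $u=\bM_ja$ of a sequence $a$ is given by
\begin{equation}\label{eq:M}
u(0)=a(0),\qquad u(t)=\frac{\tau_t\,u(t-1)+\nu_j\,a(t)}{\tau_t+\nu_j}.
\end{equation}
The matrix $\bM_j$ is nonnegative and its rows sum to one. At time $t\le T$ it averages over roughly the last $t/\nu_j$ terms. The \emph{sender filters} are
\[
\bF_0=\bI,\qquad \bF_j=\bI-\bM_j\quad(1\le j\le J),
\]
and the \emph{receiver filters} are
\[
\bR_0=\tfrac43\bM_0-\tfrac13\bM_1,\qquad
\bR_j=4r^j\big(\bM_{j-1}-\tfrac1{16}\bM_{j+1}\big)\quad(1\le j<J),\qquad
\bR_J=4r^J\bM_{J-1}.
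\]
Suppose that agent $i$ produces a sequence $g^i(t)\in\R^p$. At time $t$ the agents perform one agree round with $J+1$ calls, and combine the results:
\begin{equation}\label{eq:protocol}
m_j(t)=\mathcal C\big((\bF_jg^1)(t),\dots,(\bF_jg^n)(t)\big),\qquad
G(t)=\sum_{j=0}^J(\bR_jm_j)(t).
\end{equation}
By \eqref{eq:M}, each agent stores $O(J)$ vectors.

Let $\bW_{ij}$ be the diagonal matrix whose entry at $t$ is the weight given to agent $i$ in call $j$ of round $t$. Set this entry to $1$ for $t>T$. Then
\begin{equation}\label{eq:K}
G=\frac1n\sum_{i=1}^n\bK_i\,g^i,\qquad \bK_i=\sum_{j=0}^J\bR_j\bW_{ij}\bF_j .
\end{equation}
The analysis holds for every choice of diagonal matrices with $|\bW_{ij}-\bI|\le\eta\bI$. It therefore does not matter how the weights were chosen.

\subsection{The \alg{} Algorithm}

Let
\[
A_t=(t+1)(t+2),\qquad \theta_t=\frac{18}{t+18},\qquad \gamma=1-9\eta\ge0.82,\qquad \alpha=\frac1{150\,L\,T^b}.
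\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} \alg

\smallskip
\textbf{Input:} a common point $x^\circ$, and offsets $c$ whose mean $\bar c$ is known to all agents. The default is $c=0$.

\textbf{Initialize:} $x(-1)=z(-1)=x^\circ$.

\textbf{Repeat for} $t=0,1,\dots,T$, at every agent $i$:
\begin{align*}
&\text{optimize:}&&y(t)=(1-\theta_t)x(t-1)+\theta_tz(t-1),\qquad g^i(t)=\nabla f_i(y(t))-c^i;\\
&\text{agree:}&&\text{compute }G(t)\text{ by \eqref{eq:protocol}};\\
&\text{update:}&&z(t)=x^\circ-\alpha A_t\big(G(t)+\gamma\bar c\big),\qquad x(t)=(1-\theta_t)x(t-1)+\theta_tz(t).
\end{align*}
\textbf{Output:} $\hat x=\frac2{A_T}\sum_{t=0}^T(t+1)z(t)$ and $c^i_+=\sum_{s=0}^T\bM_0(T,s)\nabla f_i(y(s))$.
\end{minipage}}
\end{center}

\begin{remark}
All agents hold the same $x(t)$, $y(t)$ and $z(t)$, so the consensus constraint is met exactly at every iteration. The $J+1$ messages may also be concatenated and sent in a single call. This is the special case in which $\bW_{ij}$ does not depend on $j$.
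\end{remark}

\section{Convergence Analysis for \alg}\label{sec:conv}

The gradient of agent $i$ from time $s$ enters $z(t)$ with a coefficient proportional to $A_t\bK_i(t,s)$. This coefficient is unknown to the agents. We show that, whatever the weights, it is nonnegative and fades in $t$ in a regular way. These sign properties are enough for an estimate sequence argument. In particular, we never bound the norm of a gradient error.

\subsection{Supporting Lemmas}

Define $\bS$ by $(\bS a)(t)=\tau_t(a(t)-a(t-1))$, with $(\bS a)(0)=0$, and let $\bQ=\bS(\bS+2\bI)$. By \eqref{eq:M}, $\bM_j=\nu_j(\nu_j\bI+\bS)^{-1}$. Hence $\bS$ and all the $\bM_j$ commute, and
\begin{gather}
\bS\bM_j=\nu_j(\bI-\bM_j),\qquad \bM_j\bM_{j+1}=\tfrac43\bM_j-\tfrac13\bM_{j+1},\label{eq:res}\\
\bQ\bM_j=\nu_j\bS-\chi_j\bI+\chi_j\bM_j,\qquad\text{where }\chi_j=\nu_j(\nu_j-2).\label{eq:QM}
\end{gather}
In particular, $\bQ\bM_j$ and $\chi_j\bM_j$ have the same entries for $t\ge s+2$. The first lemma describes the undistorted kernel.

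\begin{lemma}\label{lem:nominal}
We have $\bK^0:=\sum_{j=0}^J\bR_j\bF_j=\sum_{j=0}^J\mu_j\bM_j$, where
\[
\mu_0\ge\tfrac23,\qquad \mu_j\ge\tfrac{50}3\eta r^j\quad(1\le j\le J),\qquad \textstyle\sum_j\mu_j\nu_j\le4T^b .
\]
\end{lemma}

\begin{proof}
Let $\bD_j=\bM_j-\bM_{j-1}$. By \eqref{eq:res}, $\bM_{j-1}\bF_j=\frac13\bD_j$ and $\bM_{j+1}\bF_j=\frac43\bD_{j+1}$ for $j\ge1$. Thus $\bR_0\bF_0=\bM_0-\frac13\bD_1$ and $\bR_j\bF_j=\frac{r^j}3(4\bD_j-\bD_{j+1})$, with the last term absent for $j=J$. Summing gives
\[
\bK^0=\bM_0+\frac{4r-1}3\sum_{j=1}^Jr^{j-1}\bD_j .
\]
Therefore $\mu_0=\frac43(1-r)$, $\mu_j=\frac{50}3\eta r^{j-1}(1-r)$ for $1\le j<J$, and $\mu_J=\frac{50}3\eta r^{J-1}$. The lower bounds follow from $r\le\frac12$. Since $\nu_j-\nu_{j-1}=3\cdot4^j$,
\[
\sum_j\mu_j\nu_j=4+4(4r-1)\sum_{j=1}^J(4r)^{j-1}=4(4r)^J\le4T^b.\qedhere
\]
\end{proof}

The next lemma is the main estimate. At every scale, the coefficient $\mu_j$ absorbs the distortion of that scale and of its two neighbors.

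\begin{lemma}\label{lem:dom}
For every agent $i$, $\ \bQ\bK_i\succeq\frac25\bQ\bM_0\succeq0$.
\end{lemma}

\begin{proof}
Write $\bQ\bK_i=\bQ\bK^0+\sum_j\bE_j$, where $\bE_j=\bQ\bR_j(\bW_{ij}-\bI)\bF_j$. Then $|\bE_j|\le\eta\,|\bQ\bR_j|\,|\bF_j|$, and $|\bF_j|\le\bI+\bM_j$. We distinguish three cases.

\emph{Case $j=0$.} By \eqref{eq:QM}, $\bQ\bR_0=64\bI+\frac{32}3\bM_0-\frac{224}3\bM_1$. Hence
\begin{equation}\label{eq:E0}
|\bE_0|\preceq\eta\big(\tfrac{32}3\bM_0+\tfrac{224}3\bM_1\big).
\end{equation}

\emph{Case $1\le j<J$.} The terms in $\bS$ cancel in $\bQ\bR_j$, because $\nu_{j-1}=\nu_{j+1}/16$. What remains is
\[
\bQ\bR_j=4r^j\big(\tfrac{15}{16}\nu_j^2\,\bI+\chi_{j-1}\bM_{j-1}-\tfrac1{16}\chi_{j+1}\bM_{j+1}\big).
\]
So $|\bQ\bR_j|\le4r^j\nu_j^2(\frac{15}{16}\bI+\frac1{16}\bM_{j-1}+\bM_{j+1})$. Multiplying by $\bI+\bM_j$ and using \eqref{eq:res}, we obtain
\begin{equation}\label{eq:Ej}
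|\bE_j|\preceq\eta r^j\nu_j^2\big(\tfrac7{12}\bM_{j-1}+9\bM_j+\tfrac83\bM_{j+1}\big).
\end{equation}

\emph{Case $j=J$.} Here $|\bQ\bR_J|\le r^J\big(\nu_J|\bS|+\frac14\nu_J^2(\bI+\bM_{J-1})\big)$. For $t>s$, \eqref{eq:M} gives $\tau_t\bM_J(t-1,s)=(\tau_t+\nu_J)\bM_J(t,s)$. Therefore
\[
(|\bS|\bM_J)(t,s)=(2\tau_t+\nu_J)\bM_J(t,s)\le3\nu_J\bM_J(t,s).
\]
Also $|\bS|\preceq0$, and $(\bI+\bM_{J-1})(\bI+\bM_J)=\bI+\frac73\bM_{J-1}+\frac23\bM_J$. Thus
\begin{equation}\label{eq:EJ}
|\bE_J|\preceq\eta r^J\nu_J^2\big(\tfrac7{12}\bM_{J-1}+\tfrac{19}6\bM_J\big).
\end{equation}

Adding \eqref{eq:E0}--\eqref{eq:EJ} gives $\sum_j|\bE_j|\preceq\sum_je_j\bM_j$, with coefficients $e_j$ that we now bound. Let $j\ge1$. In units of $\eta r^j\nu_j^2$, the term $\bE_j$ contributes at most $9$ to $e_j$, and $\bE_{j+1}$ contributes at most $\frac{28r}3$. The term $\bE_{j-1}$ contributes $\frac1{6r}$ if $j\ge2$, and $\frac7{24r}$ if $j=1$. The convex function $9+\frac{28r}3+\frac7{24r}$ equals $\frac{25}2$ at $r=\frac14$ and $\frac{57}4$ at $r=\frac12$. Since $\chi_j\ge\frac78\nu_j^2$, Lemma~\ref{lem:nominal} yields
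\[
e_j\le\tfrac{57}4\,\eta r^j\nu_j^2\le\tfrac{175}{12}\,\eta r^j\nu_j^2\le\mu_j\chi_j .
\]
For $j=0$ we have $e_0=\eta(\frac{32}3+\frac{448}3r)\le\frac{256}3\eta<2$ and $\chi_0=8$. So $\mu_0\chi_0-e_0\ge\frac{10}3\ge\frac25\chi_0$. We conclude that
\[
\bQ\bK_i\succeq\sum_j(\mu_j\chi_j-e_j)\bM_j\succeq\tfrac25\chi_0\bM_0 ,
\]
which proves the lemma by \eqref{eq:QM}.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $\bV_i=(\bS+2\bI)\bK_i$, and let $v_i(t)$ be the sum of row $t$ of $\bV_i$. Then:
\begin{itemize}
\item[(a)] $\bV_i(t,s)\le\bV_i(t+1,s)\le0$ whenever $t>s$.
\item[(b)] $\bK_i\ge\frac25\bM_0$, and every row sum of $\bK_i$ is at most $1+\eta$.
\item[(c)] $(t+1)\bK_i(t,t)\le4(1+\eta)T^b$ for $t\le T$.
\item[(d)] $|v_i(t)-2|\le6\eta$ for all $t$, and $(t+2)\,|v_i(t+1)-v_i(t)|\le192\eta$ for $t<T$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the sequences that are $O((1+3/T)^{-t})$ as $t\to\infty$. This class is preserved by $\bS$ and by bounded diagonal matrices. It is also preserved by $\bM_j$, since for $t\ge T$ the recursion \eqref{eq:M} contracts by the factor $(1+\nu_j/T)^{-1}$, and $\nu_j\ge4$.

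Let $\bN$ be either $\bK_i$ or $\bK_i-\frac25\bM_0$, and let $\mathbf U=(\bS+2\bI)\bN$. The columns of $\bN$ and $\mathbf U$ belong to the class above. Lemma~\ref{lem:dom} gives $\bS\mathbf U\succeq0$, so $\mathbf U(t,s)$ is nondecreasing in $t$ for $t\ge s+1$. As it tends to zero, it is nonpositive there. Taking $\bN=\bK_i$ proves (a).

Now take $\bN=\bK_i-\frac25\bM_0$. The inequality $\mathbf U(t,s)\le0$ reads
\[
\bN(t,s)\le\frac{\tau_t}{\tau_t+2}\,\bN(t-1,s)\qquad(t>s).
\]
A negative entry in column $s$ would force $\bN(t,s)\le-C(1+2/T)^{-t}$ for some $C>0$ and all large $t$. This contradicts the decay of the column. Hence $\bN\ge0$.

For $j\ge1$ the rows of $\bF_j$ sum to zero. Since $\bR_0=\bM_0\bM_1$, the sequence of row sums of $\bK_i$ is $\bM_0\bM_1w$, where $w$ is the diagonal of $\bW_{i0}$. Its terms are at most $1+\eta$, which completes (b).

For (c), note that $\bM_j(t,t)=\nu_j/(\tau_t+\nu_j)$. It follows that all $\bR_j$ and $\bF_j$ have nonnegative diagonals. So, for $t\le T$,
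\[
\bK_i(t,t)\le(1+\eta)\bK^0(t,t)\le\frac{1+\eta}{t+1}\sum_j\mu_j\nu_j,
\]
and Lemma~\ref{lem:nominal} applies.

For (d), \eqref{eq:res} gives $v_i=\bM_1u$ with $u=(4\bI-2\bM_0)w$. The terms of $u$, and hence those of $v_i$, lie within $6\eta$ of $2$. Finally, \eqref{eq:M} gives $v_i(t+1)-v_i(t)=\frac{16}{t+17}(u(t+1)-v_i(t))$ for $t<T$.
\end{proof}

We now turn these signs into a bound on the objective. Let $R=\|x^\circ-x^*\|$.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:convex} hold and let $0\le k\le T$. Put $\beta_t=\frac{16}9(t+1)$ for $t<k$ and $\beta_k=\frac19(k+1)(k+18)$, so that $\sum_{t=0}^k\beta_t=A_k$. Then
\begin{equation}\label{eq:key}
\gamma\sum_{t=0}^k\frac{\beta_t}{A_k}\big(f(x(t))-f^*\big)+\frac25\sum_{s=0}^k\bM_0(k,s)D(x^*,y(s))\le\frac{75LR^2T^b}{A_k}+10\eta H(c).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_{i,s}(u)=h_i(u)-D_i(u,y(s))$. This function is affine, with gradient $g^i(s)$. Define $\Lambda_{-1}=0$ and
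\[
\Lambda_t(u)=A_t\Big[\frac1n\sum_i\sum_s\bK_i(t,s)\ell_{i,s}(u)+\gamma\langle\bar c,u\rangle\Big],\qquad
\psi_t(u)=\Lambda_t(u)+\frac{\|u-x^\circ\|^2}{2\alpha}.
\]
By \eqref{eq:K}, $z(t)$ minimizes $\psi_t$. Hence $\psi_{t-1}(z(t))=\psi_{t-1}(z(t-1))+\frac1{2\alpha}\|z(t)-z(t-1)\|^2$. Summing over $t$, we get
\begin{equation}\label{eq:est}
\sum_{t=0}^k(\Lambda_t-\Lambda_{t-1})(z(t))+\sum_{t=0}^k\frac{\|z(t)-z(t-1)\|^2}{2\alpha}=\psi_k(z(k))\le\Lambda_k(x^*)+\frac{R^2}{2\alpha}.
\end{equation}

\emph{The right side of \eqref{eq:est}.} By Lemma~\ref{lem:signs}(b) and $h_i,D_i\ge0$,
\begin{equation}\label{eq:right}
\frac{\Lambda_k(x^*)}{A_k}\le(1+\eta)H(c)+\gamma\langle\bar c,x^*\rangle-\frac25\sum_s\bM_0(k,s)D(x^*,y(s)).
\end{equation}

\emph{The left side of \eqref{eq:est}.} For $t\le T$, every sequence $a$ satisfies
\[
A_ta(t)-A_{t-1}a(t-1)=(t+1)\big((\bS+2\bI)a\big)(t).
\]
Therefore
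\[
\Lambda_t-\Lambda_{t-1}=(t+1)\Big[\frac1n\sum_i\sum_s\bV_i(t,s)\ell_{i,s}+2\gamma\langle\bar c,\cdot\rangle\Big].
\]
This function is affine, and $z(t)=\frac{t+18}{18}x(t)-\frac t{18}x(t-1)$. Collecting the terms at each $x(t)$ gives
\begin{gather}
\sum_{t=0}^k2(t+1)z(t)=\sum_{t=0}^k\beta_tx(t),\label{eq:avg}\\
\sum_{t=0}^k(\Lambda_t-\Lambda_{t-1})(z(t))=\sum_{t=0}^k\Big[\frac1n\sum_i\sum_{s=0}^kB_i(t,s)\ell_{i,s}(x(t))+\gamma\beta_t\langle\bar c,x(t)\rangle\Big],\label{eq:abel}
\end{gather}
where
\[
B_i(t,s)=\frac{t+1}{18}\cdot
\begin{cases}
(t+18)\bV_i(t,s)-(t+2)\bV_i(t+1,s),&t<k,\\
(t+18)\bV_i(t,s),&t=k.
\end{cases}
\]
We need three properties of these numbers.

First, $B_i(t,s)\le0$ for $s\ne t$. For $s<t$ this follows from Lemma~\ref{lem:signs}(a). For $s=t+1$ it follows from $\bV_i(s,s)=(s+2)\bK_i(s,s)\ge0$. For $s>t+1$ the entry is zero.

Second, $\sum_sB_i(t,s)\ge\gamma\beta_t$. Indeed, for $t<k$, Lemma~\ref{lem:signs}(d) shows that the sum is
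\[
\frac{t+1}{18}\Big[16v_i(t)-(t+2)\big(v_i(t+1)-v_i(t)\big)\Big]\ge\frac{t+1}{18}(32-288\eta)=\gamma\beta_t .
\]
For $t=k$ it is $\beta_kv_i(k)/2\ge(1-3\eta)\beta_k$.

Third, $\bK_i\ge0$ implies $\bV_i(t+1,t)\ge-(t+1)\bK_i(t,t)$. So $B_i(t,t)\le\frac1{18}(t+1)(t+2)(2t+19)\bK_i(t,t)$. By Lemma~\ref{lem:signs}(c),
\[
\theta_t^2B_i(t,t)\le36(t+1)\bK_i(t,t)\le150\,T^b=\frac1{\alpha L}.
\]

Since $h_i\ge0$ and $D_i\ge0$, the three properties give
\[
\sum_sB_i(t,s)\ell_{i,s}(x(t))\ge\gamma\beta_th_i(x(t))-\frac{D_i(x(t),y(t))}{\alpha L\theta_t^2}.
\]
We have $x(t)-y(t)=\theta_t(z(t)-z(t-1))$. Thus the mean over $i$ of the last fraction is at most $\frac1{2\alpha}\|z(t)-z(t-1)\|^2$. By \eqref{eq:abel}, the left side of \eqref{eq:est} is at least $\gamma\sum_t\beta_t\tilde f(x(t))$, where $\tilde f=\frac1n\sum_ih_i+\langle\bar c,\cdot\rangle$.

The function $\tilde f$ differs from $f$ by a constant. As $1+\eta=\gamma+10\eta$, the first two terms on the right of \eqref{eq:right} add up to $\gamma\tilde f(x^*)+10\eta H(c)$. Dividing \eqref{eq:est} by $A_k$ now gives \eqref{eq:key}.
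\end{proof}

\subsection{Convergence Analysis for Convex $f$}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:convex} hold, and let all calls be $\eta$-distorted with $\eta\le1/50$. Run Algorithm 1 with $c=0$. Then, with $b=\log_4(1+50\eta)\le\min\{37\eta,\frac12\}$,
\[
f(\hat x)-f^*\le\frac{92\,LR^2}{T^{2-b}}+13\,\eta H .
\]
Moreover, the iterates satisfy
\[
f(x(k))-f^*\le\frac{824\,LR^2\,T^b}{(k+1)^2}+110\,\eta H\qquad(0\le k\le T).
\]
\end{theorem}

\begin{proof}
Every term on the left of \eqref{eq:key} is nonnegative, and $\gamma\ge0.82$. For $k=T$, \eqref{eq:avg} shows that $\hat x=\sum_t\beta_tx(t)/A_T$. The first bound follows from the convexity of $f$. The second follows by keeping only the term $t=k$, since $\beta_k/A_k\ge1/9$.
\end{proof}

\begin{remark}
The term $\eta H$ does not grow with $T$. If the costs have a common minimizer it vanishes, and the error tends to zero although no true average is ever computed. The rate is $T^{-3/2}$ at $\eta=1/50$, and it is $O(T^{-2})$ when $\eta=O(1/\log T)$.
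\end{remark}

\begin{remark}
Only the fluctuation of the weights needs to be small. Suppose that $w_i\in[(1-\eta)\pi_i,(1+\eta)\pi_i]$ for fixed unknown $\pi_i>0$. The proof never uses $\sum_iw_i=n$, so Theorem~\ref{thm:convex} applies to the weighted problem with costs $\pi_if_i$, provided that this problem satisfies Assumption~\ref{ass:convex}.
\end{remark}

\subsection{Convergence Analysis for Strongly Convex $f$}

\begin{assumption}\label{ass:strong}
The function $f$ is $\sigma$-strongly convex. We write $\kappa=L/\sigma$.
\end{assumption}

The individual costs need not be strongly convex. We call one run of Algorithm 1 an \emph{epoch}, and start each epoch at the output $\hat x$ of the previous one. Let $\hat x_0$ be the initial point, let $\hat x_m$ be the output of epoch $m$, and put $\delta_m=f(\hat x_m)-f^*$.

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:convex} and~\ref{ass:strong} hold, and let the calls in Algorithm 1 be $\eta$-distorted with $\eta\le1/50$. Take
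\[
T=\big\lceil(400\kappa)^{1/(2-b)}\big\rceil=O\big(\kappa^{1/2+13\eta}\big).
\]
\begin{itemize}
\item[(i)] If every epoch uses $c=0$, then $\delta_m\le2^{-m}\delta_0+25\eta H$.
\item[(ii)] Suppose that the first epoch uses $c^i=\nabla f_i(\hat x_0)$, and that each later epoch uses the output $c_+$ of the previous one. Suppose that $\bar c$ is obtained by one true average per epoch. Then $\delta_m\le2^{-m}L\|\hat x_0-x^*\|^2$.
\end{itemize}
\end{theorem}

\begin{proof}
The order of $T$ follows from $\frac1{2-b}\le\frac12+\frac b3$, which holds for $b\le\frac12$.

The number $h_i(x^*)$ is a supremum of affine functions of $c^i$, so it is convex in $c^i$. At $c^i=\nabla f_i(y)$ it equals $D_i(x^*,y)$. Hence $c_+$ is a family of offsets, and
\[
H(c_+)\le\sum_s\bM_0(T,s)D(x^*,y(s)).
\]
Apply \eqref{eq:key} with $k=T$ to the epoch that starts at $\hat x_m$. Since $R^2\le2\delta_m/\sigma$ and $T^{2-b}\ge400\kappa$,
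\begin{equation}\label{eq:epoch}
\gamma\delta_{m+1}+\tfrac25H(c_+)\le\tfrac38\delta_m+10\eta H(c)\le\tfrac\gamma2\delta_m+10\eta H(c).
\end{equation}
In case (i), this gives $\delta_{m+1}\le\delta_m/2+10\eta H/\gamma$, and $20/\gamma\le25$.

In case (ii), $10\eta\le\frac15$, so \eqref{eq:epoch} shows that $\gamma\delta_m+\frac25H(c)$ is at least halved in each epoch. Initially, both $\delta_0$ and $H(c)=D(x^*,\hat x_0)$ are at most $\frac L2\|\hat x_0-x^*\|^2$. The claim follows because $\frac25\le\gamma$.
\end{proof}

\begin{remark}
By part (ii), accuracy $\epsilon$ takes $O(\kappa^{1/2+13\eta}\log(1/\epsilon))$ distorted rounds and $O(\log(1/\epsilon))$ true averages, where $\epsilon$ is measured relative to $L\|\hat x_0-x^*\|^2$. The number of true averages does not depend on $\kappa$. They can therefore be computed by an expensive procedure such as flooding.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

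\begin{definition}[Linear Method]
A linear method with $T$ agree rounds starts from the subspace $\mathcal U_0=\{0\}$. In each call of round $k$, agent $i$ submits a finite combination
\begin{equation}\label{eq:linear}
u+\textstyle\sum_l\gamma_l\nabla f_i(y_l),
\end{equation}
where $u,y_l\in\mathcal U_{k-1}$ and $\gamma_l\in\R$ are the same for all agents. The subspace $\mathcal U_k$ is spanned by $\mathcal U_{k-1}$ and the results of round $k$. The method returns a point $x\in\mathcal U_T$. All choices are functions of the earlier results and of the parameters $L,\sigma,\eta,T$.
\end{definition}

The number of calls per round and the number of gradient evaluations are unrestricted. The class contains gradient descent and momentum methods run through $\mathcal C$. It also contains Algorithm 1 with $x^\circ=0$ and $c=0$.

\begin{theorem}\label{thm:lower}
Let $0<\eta<1$, $T\ge1$ and $L,R>0$, and put
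\[
a=2-\frac2\pi\arctan\frac\eta2\le2-\frac\eta4 .
\]
For every linear method with $T$ agree rounds, each of the following occurs for some $n$ and $p$, some costs satisfying Assumption~\ref{ass:convex}, and some $\eta$-distorted calls.
\begin{itemize}
\item[(i)] $H=0$, $\|x^*\|=R$, and $\displaystyle f(x)-f^*\ge\frac{LR^2}{8e\,(2T+2)^a}$.
\item[(ii)] Provided that $16e(T+1)^a\le\kappa$: $H=0$, Assumption~\ref{ass:strong} holds, $\|x^*\|=R$, and $\|x-x^*\|\ge R/2$.
\item[(iii)] $H>0$ and $f(x)-f^*\ge\frac23\eta H$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) rest on a classical polynomial estimate, in the spirit of the relative-error bound of \cite{vasin}. The step specific to our model is to produce a rotation of the gradient by reweighting fixed convex costs.

\begin{proof}
Let $\phi=\arctan(\eta/2)$. Let $\mathcal P$ be the set of real polynomials $q$ of degree at most $T$ with $q(0)=1$.

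(i) By Lemma~\ref{lem:poly}, every $q\in\mathcal P$ satisfies
\[
\max_{0\le\lambda\le1}\lambda|q(e^{\mathrm i\phi}\lambda)|^2\ge\epsilon_T:=\frac1{4e(2T+2)^a}.
\]
The integral of $\lambda|q(e^{\mathrm i\phi}\lambda)|^2$ against a probability measure on $[0,1]$ is convex in $q$ and linear in the measure. It is continuous in each, and the set of measures is weakly compact. By the minimax theorem \cite{sion}, a single measure makes the integral at least $\epsilon_T$ for all $q\in\mathcal P$. Only finitely many moments are involved. By Carath\'eodory's theorem, we may assume that the measure has finitely many atoms $\lambda_1,\dots,\lambda_d$, with masses $\rho_1,\dots,\rho_d$.

Identify $\R^p$ with $\mathbb C^d$, where $p=2d$. Let $Z=L\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $x^*=R(\sqrt{\rho_1},\dots,\sqrt{\rho_d})$. Take $a_1,\dots,a_N\in\R^p$ from Lemma~\ref{lem:frame}. With $n=2N$, define
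\[
f_i(x)=\langle a_i,Z^{1/2}(x-x^*)\rangle^2,\qquad f_{N+i}=0\qquad(1\le i\le N).
\]
Then $f(x)=\frac12\langle x-x^*,Z(x-x^*)\rangle$ and $H=0$.

Consider a call with inputs \eqref{eq:linear}, and let $v=Z^{1/2}\sum_l\gamma_l(y_l-x^*)$. The weights $w_i=1+\xi_i$ and $w_{N+i}=1-\xi_i$ produce the result
\[
u+Z^{1/2}\Big(v+\frac1N\sum_{i=1}^N\xi_i\langle a_i,v\rangle a_i\Big).
\]
By Lemma~\ref{lem:frame}, we can choose $|\xi_i|\le\eta$ so that the vector in parentheses is $(1+\mathrm i\eta/2)v$. The result is then $u$ plus a real multiple of $Y\sum_l\gamma_l(y_l-x^*)$, where $Y=e^{\mathrm i\phi}Z/L$.

Answer every call in this way. By induction, $\mathcal U_k$ lies in the real span of $Yx^*,\dots,Y^kx^*$. So $x^*-x=q(Y)x^*$ for some $q\in\mathcal P$, and
\[
f(x)-f^*=\frac{LR^2}2\sum_l\rho_l\lambda_l|q(e^{\mathrm i\phi}\lambda_l)|^2\ge\frac{LR^2}2\,\epsilon_T .
\]

(ii) Repeat the argument with the function $|q(e^{\mathrm i\phi}\lambda)|^2$ on $[1/\kappa,1]$. Its maximum is at least $\frac14$ by Lemma~\ref{lem:poly}. The resulting $f$ is $\sigma$-strongly convex, and $\|x-x^*\|^2\ge R^2/4$.

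(iii) By scaling, take $L=1$. Let $\varphi(x)=x^2/2$ for $|x|\le1$ and $\varphi(x)=|x|-\frac12$ otherwise. For $s\in\{-1,1\}$, consider
\[
f_1(x)=(1+s\eta)\varphi(x-2),\qquad f_2(x)=(1-s\eta)\varphi(x+2),
\]
with the constant weights $w_1=1-s\eta$ and $w_2=1+s\eta$. The result of each call does not depend on $s$, so neither does the returned point $x$. Choose $s$ with $sx\le0$. On $[-1,1]$ we have $f(y)=\frac32-s\eta y$. By convexity $f(x)\ge\frac32$, whereas $0<H=f^*\le\frac32-\eta$. Hence $f(x)-f^*\ge\eta\ge\frac23\eta H$.
\end{proof}

\begin{remark}
Let $H=0$ and $\eta\le1/50$. By Theorems~\ref{thm:convex} and~\ref{thm:lower}, the best worst-case error of a linear method with $T$ rounds lies between absolute constant multiples of $LR^2T^{-2+\eta/4}$ and $LR^2T^{-2+37\eta}$. It is therefore $O(LR^2/T^2)$ if and only if $\eta\log T$ stays bounded.
\end{remark}

\section{Conclusion}\label{sec:concl}

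In this article, we showed that accelerated optimization does not need an agree step that averages. Unknown, adversarial weights within a small constant factor of uniform suffice, for all smooth convex sums. For linear methods, the price is an error floor of order $\eta H$ and a loss of order $\eta$ in the exponent. For strongly convex sums, a logarithmic number of true averages removes the floor. Two questions remain open: the exact constant in the exponent, and whether a rate $T^{-q}$ with $q>1$ is possible for every $\eta<1$.

\section{Appendix}

The first lemma is a form of Szeg\H{o}'s extension of Markov's inequality to sets with a corner \cite{szego}. We include a proof to obtain constants that are uniform in the angle.

\begin{lemma}\label{lem:poly}
Let $0<\phi<\pi/2$ and $a=2-2\phi/\pi$. Let $q$ be a real polynomial of degree at most $T$, where $T\ge1$, with $q(0)=1$. Then
\[
\max_{0\le\lambda\le1}\lambda|q(e^{\mathrm i\phi}\lambda)|^2\ge\frac1{4e(2T+2)^a}.
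\]
If $\kappa\ge16e(T+1)^a$, then also $\max_{1/\kappa\le\lambda\le1}|q(e^{\mathrm i\phi}\lambda)|\ge\frac12$.
\end{lemma}

\begin{proof}
Let $\Gamma=\{\lambda e^{\pm\mathrm i\phi}:0\le\lambda\le1\}$ and $\varrho_N=\frac14(N+1)^{-a}$.

\emph{Claim:} If $P$ is a polynomial of degree at most $N$, where $N\ge1$, then $|P(w)|\le e\max_\Gamma|P|$ for $|w|\le\varrho_N$.

On the unit disc, define $\Phi(\zeta)=-(1-\zeta)^a(1+\zeta)^{2-a}/(4\zeta)$, with principal branches. This function has one simple pole and is continuous up to the unit circle. For $0\le\vartheta\le\pi$,
\[
\Phi(e^{\pm\mathrm i\vartheta})=\sin^a(\vartheta/2)\cos^{2-a}(\vartheta/2)\,e^{\pm\mathrm i\phi}\in\Gamma .
\]
The maximum principle gives $|\zeta^NP(\Phi(\zeta))|\le\max_\Gamma|P|$ in the disc. The claim is trivial on $\Gamma$, so let $w\notin\Gamma$. As $\Gamma$ is contractible, the image of the circle has winding number zero about $w$. By the argument principle, $w=\Phi(\zeta)$ for some $\zeta$ in the disc.

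One of the numbers $|1\pm\zeta|$ is at least $1$, and the other is at least $1-|\zeta|$. Since $2-a\le a$, we get $|w|\ge\frac14(1-|\zeta|)^a$. Hence $|w|\le\varrho_N$ implies $|\zeta|\ge N/(N+1)$, and so $|\zeta|^{-N}\le e$. This proves the claim.

A real polynomial attains its maximum modulus over $\Gamma$ on the upper segment. Apply the claim to $P(w)=wq(w)^2$ with $N=2T+1$. Cauchy's estimate gives $1=|P'(0)|\le e\max_\Gamma|P|/\varrho_N$, which is the first assertion.

For the second, let $M=\max_\Gamma|q|\ge1$ be attained at $\lambda_0e^{\mathrm i\phi}$. We may assume that $\lambda_0<1/\kappa$. By the claim and Cauchy's estimate, $|q'(w)|\le2eM/\varrho_T$ for $|w|\le\varrho_T/2$. Since $1/\kappa\le\varrho_T/(4e)$, it follows that $|q(e^{\mathrm i\phi}/\kappa)|\ge M/2$.
\end{proof}

\begin{lemma}\label{lem:frame}
For every $p$ there are $a_1,\dots,a_N\in\R^p$ with $\frac1N\sum_ia_ia_i^\top=I$ and the following property. For all $v\in\R^p$ and $\eta>0$, the set
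\[
\Big\{\frac1N\sum_{i=1}^N\xi_i\langle a_i,v\rangle a_i:\ |\xi_i|\le\eta\Big\}
\]
contains the closed ball of radius $\eta\|v\|/2$ about the origin.
\end{lemma}

\begin{proof}
The set is convex and compact, and its support function at $u$ is $\frac\eta N\sum_i|\langle a_i,u\rangle\langle a_i,v\rangle|$. It is therefore enough to ensure that
\begin{equation}\label{eq:frame}
\frac1N\sum_i|\langle a_i,u\rangle\langle a_i,v\rangle|\ge\frac12\qquad\text{for all unit vectors }u,v.
\end{equation}
For a standard Gaussian vector $g$, the product $\langle g,u\rangle\langle g,v\rangle$ has the law of $\rho X^2+\sqrt{1-\rho^2}\,XX'$. Here $\rho=\langle u,v\rangle$, and $X,X'$ are independent standard normal variables. By the symmetry of $X'$, the mean absolute value of the product is at least
\[
\max\Big\{|\rho|,\ \frac2\pi\sqrt{1-\rho^2}\Big\}\ge\Big(1+\frac{\pi^2}4\Big)^{-1/2}>0.53 .
\]
Draw $N$ independent copies of $g$. By the uniform law of large numbers on the compact set of pairs $(u,v)$, the empirical means almost surely exceed $0.52$ for all pairs once $N$ is large. The empirical second moment matrix $\Sigma_N$ tends to $I$. Multiplying the samples by $\Sigma_N^{-1/2}$ gives, for large $N$, vectors with second moment matrix $I$ that satisfy \eqref{eq:frame}.
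\end{proof}

\begin{thebibliography}{99}

\bibitem{khatana} V.~Khatana, G.~Saraswat, S.~Patel, and M.~V. Salapaka, ``Gradient-Consensus: Linearly convergent distributed optimization algorithm over directed graphs,'' arXiv:1909.10070, 2019.

\bibitem{kempe} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{IEEE Symposium on Foundations of Computer Science}, pp.~482--491, 2003.

\bibitem{gerencser} B.~Gerencs\'er and J.~M. Hendrickx, ``Push sum with transmission failures,'' arXiv:1504.08193, 2015.

\bibitem{paul} R.~Paul, Y.~Friedman, and K.~Cohen, ``Accelerated gradient descent learning over multiple access fading channels,'' arXiv:2107.12452, 2021.

\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, pp.~2597--2633, 2017.

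\bibitem{ye} H.~Ye, L.~Luo, Z.~Zhou, and T.~Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

\bibitem{liang} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.

\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Mathematical Programming}, vol.~146, pp.~37--75, 2014.

\bibitem{dgn2} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``Intermediate gradient methods for smooth convex problems with inexact oracle,'' CORE Discussion Paper 2013/17, 2013.

\bibitem{daspremont} A.~d'Aspremont, ``Smooth optimization with approximate gradient,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~3, pp.~1171--1183, 2008.

\bibitem{kornilov} N.~Kornilov, M.~Alkousa, E.~Gorbunov, F.~Stonyakin, P.~Dvurechensky, and A.~Gasnikov, ``Intermediate gradient methods with relative inexactness,'' arXiv:2310.00506, 2023.

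\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.

\bibitem{gupta} K.~Gupta, J.~W. Siegel, and S.~Wojtowytsch, ``Nesterov acceleration despite very noisy gradients,'' arXiv:2302.05515, 2023.

\bibitem{vasin} A.~Vasin and A.~Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.

\bibitem{tseng} P.~Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.

\bibitem{gasnikov} A.~Gasnikov and Y.~Nesterov, ``Universal method for stochastic composite optimization problems,'' \emph{Computational Mathematics and Mathematical Physics}, vol.~58, pp.~48--64, 2018.

\bibitem{shamir} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{International Conference on Machine Learning}, 2013.

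\bibitem{burt} P.~J. Burt and E.~H. Adelson, ``The Laplacian pyramid as a compact image code,'' \emph{IEEE Transactions on Communications}, vol.~31, no.~4, pp.~532--540, 1983.

\bibitem{meyer} Y.~Meyer, \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse, ``Aggregated momentum: Stability through passive damping,'' in \emph{International Conference on Learning Representations}, 2019.

\bibitem{bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{International Conference on Machine Learning}, 2020.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, pp.~171--176, 1958.

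\bibitem{szego} G.~Szeg\H{o}, ``\"Uber einen Satz von A.~Markoff,'' \emph{Mathematische Zeitschrift}, vol.~23, pp.~45--61, 1925.

\end{thebibliography}

\end{document}
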